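\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newenvironment{statement}[1]
 {\par\medskip\textsc{#1}.--- \itshape}{\par\medskip}

\begin{document}

\title{Tur\'an's Lemma and the Logarithm\\ in Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Kahane showed in \cite{K1} that Tur\'an's random power sums and the
compressive sampling theorem of Cand\`es, Romberg and Tao belong together.
Both subjects carry a logarithm. A trigonometric polynomial with $T$
prescribed frequencies is controlled by about $T\log T$ random values, and a
signal carried by $T$ points out of $N$ is recovered from about $T\log N$
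random frequencies. When the $T$ points form a subgroup, the factor $\log T$
cannot be avoided: it is the logarithm of the coupon collector.

We prove that on the circle another part of Tur\'an's method, his lemma on
exponential sums in Nazarov's form, replaces this factor by a power of an
iterated logarithm, wherever the $T$ points lie. Part~1 states the basic
estimate, and parts~2 and~3 prove it. Part~4 applies it to approximation.
Part~5 shows that any given signal is recovered from
$CT(\log(N/T)+(\log\log N)^4)$ random real frequencies. Part~6 returns to
Kahane's groups of prime order, where we obtain the weaker bound
$CT\sqrt{\log N\,\log(N/T)}$.

\section{A matrix of power sums and its small eigenvalues}

Write $e(u)=e^{2\pi iu}$. Let $S\subset\Z^d$ have $T$ elements, and let
$\omega_1,\ldots,\omega_n$ be independent and uniform on $\T^d$. The mean
square on these points of a polynomial with spectrum in $S$ is governed by the
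matrix of power sums
\[
H=\Big(\frac1n\sum_{j=1}^n e\big((s-t)\cdot\omega_j\big)\Big)_{s,t\in S}.
\]
Bounding the entries one by one, as in \cite{K1}, shows that $H$ is well
conditioned for $n\ge CT^2\log T$. It is known that $n\ge CT\log T$ is enough
\cite{GPR,CDL}. This follows from an inequality that we shall use several
times.

\begin{statement}{Theorem A \textup{(Ahlswede and Winter \cite{AW})}}
If $Y_1,Y_2,\ldots$ are independent, identically distributed, bounded
Hermitian matrices of order at most $T$, then
$E\tr\exp(Y_1+\cdots+Y_n)\le T\|Ee^{Y_1}\|^n$. Consequently
\begin{equation}\label{AW}
E\tr\exp\sum Y_j\le T\exp\big(n\,\lambda_{\max}(Ee^{Y_1}-1)\big),
\end{equation}
whether the number of terms is $n$ or an independent Poisson variable of
mean~$n$.
\end{statement}

If $S$ is an interval of $\Z$ and $n=o(T\log T)$, the sample has gaps much
longer than $1/T$, and the least eigenvalue of $H$ tends to $0$. So the
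question is how many eigenvalues are small, and how small they are. For a
subgroup of Walsh functions the corresponding matrix is singular until $n$
reaches about $T\log T$. On a torus the answer is quite different.

\begin{statement}{Theorem 1}
For every $q\ge2$ there is a constant $C_q$ with the following property. Let
$S$ be any set of $T\ge16$ points of any $\Z^d$, and let
$n\ge C_qT(\log\log T)^3$. Then
\begin{equation}\label{tail}
E\,\#\{\text{eigenvalues of $H$ at most }\lambda\}\le T\lambda^q
\qquad\Big(\frac1T\le\lambda\le\frac14\Big).
\end{equation}
As $T\to\infty$, uniformly in $d$ and $S$, we have with probability $1-o(1)$
\[
\lambda_{\min}(H)>T^{-2/q},\qquad \tr H^{-1}=(1+o(1))\,T .
\]
\end{statement}

When the values of a polynomial are observed with white noise of variance
$\sigma^2$, the mean square error of least squares is $\sigma^2\tr H^{-1}/n$.
Theorem~1 says that this error is asymptotically the smallest possible. Well
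conditioned systems of $O(T)$ points do exist \cite{BSS}, but they are selected
with the knowledge of $S$. Here the points are independent and $S$ plays no
part in their choice.

What distinguishes the circle from the Walsh group is the following form of
Tur\'an's lemma.

\begin{statement}{Theorem B \textup{(Nazarov \cite{N1,N2})}}
There is an absolute constant $A_0$ such that, for every trigonometric
polynomial $\Phi$ on $\T$ with at most $m$ terms and every measurable
$Y\subset\T$ of measure $|Y|\ge1/3$,
\[
\|\Phi\|_{L^2(\T)}\le e^{A_0m(1-|Y|)}\|\Phi\|_{L^2(Y)}.
\]
\end{statement}

We set up the proof so that it also serves in part~6. Let $\Gamma$ be either
$\T^d$ or the subgroup of order $N$ of $\T$. In the second case we take
$S\subset\{0,\ldots,N-1\}$, and we adjoin to $\Gamma$ a factor $[0,1]$, on
which no character depends, so that there are no atoms. Let $d\omega$ be the
uniform probability and put
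\[
d\mu=T\,d\omega,\qquad v(\omega)=T^{-1/2}\big(e(s\cdot\omega)\big)_{s\in S}.
\]
Then $\|v\|=1$ and $\int vv^*d\mu=1$. A \emph{polynomial} is a function
$F(\omega)=v(\omega)^*f$ with $f\in\C^S$; it satisfies
$\int|F|^2d\mu=\|f\|^2$. Our hypothesis is that, for some $a\ge1$ and
$1\le K_0\le T$,
\begin{equation}\label{TN}
\int_{\Gamma\setminus U}|F|^2d\mu\ge e^{-aK}\int|F|^2d\mu
\qquad\text{whenever }\mu(U)\le K,\quad 1\le K\le K_0 .
\end{equation}
The letters $c,C$ denote positive constants that depend at most on $a$.

On $\T^d$, (\ref{TN}) holds for $T\ge3$ with $K_0=T/3$ and $a=4A_0+1$. Indeed,
choose $\xi\in\Z^d$ such that $s\mapsto s\cdot\xi$ is injective on $S$. For
each $y$, the function $\theta\mapsto F(y+\theta\xi)$ has at most $T$ terms and
the same mean square as $F$. For at least half of the $y$, the set of $\theta$
with $y+\theta\xi\in U$ has measure at most $2K/T$, and Theorem~B applies.

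To a finite family $\Omega$ of points and to $\lambda>0$ we attach
\[
A=\sum_{\omega\in\Omega}v(\omega)v(\omega)^*,\qquad
B=\lambda(\lambda+A)^{-1},\qquad b(\omega)=v(\omega)^*Bv(\omega).
\]
Points are counted with multiplicity. We have $0\le b\le1$, and $b$ decreases
when points are added. For a uniform random sample, the law of $b(\omega)$ does
not depend on $\omega$, by translation invariance. Hence
$Eb(\omega)=T^{-1}E\tr B$.

A \emph{sample of intensity} $L$ is a Poisson process of intensity $L\mu$. Let
$T\NN_L(\lambda)$ be the expected number of eigenvalues of its matrix $A$ that
are at most $\lambda$. Taking $Y=-vv^*$ in (\ref{AW}) gives
$E\tr e^{-A}\le Te^{-(1-1/e)L}$, so that
\begin{equation}\label{chernoff}
\NN_L(L/4)\le e^{-L/3}.
\end{equation}
The same bound holds for $n=LT$ independent points. All our theorems rest on
the following statement.

\begin{statement}{Proposition}
Assume \textup{(\ref{TN})}, and let $q\ge1$, $u\ge2$. If
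$L\ge C_q(\log^3u+u/K_0)$, then
\[
\NN_L(e^{-u})\le e^{-qu}.
\]
The same bound holds for $n\ge LT$ independent uniform points.
\end{statement}

\section{Tur\'an's lemma with a fixed weight}

By (\ref{TN}), the value $F(\omega_0)$ can be recovered from the values of $F$
outside $U$. In our application $U$ depends on the sample in a way that we do
not control. We therefore need to know, before seeing $U$, where the relevant
values of $F$ lie.

\begin{statement}{Lemma 1}
For every $\omega_0$ there is a bounded positive function $w$ with
$\int w\,d\mu=2$ such that, for all $1\le K\le K_0$, all $U$ with
$\mu(U)\le K$ and all polynomials $F$,
\[
|F(\omega_0)|\le e^{CK\log 2K}\int_{\Gamma\setminus U}|F|\sqrt w\,d\mu .
\]
\end{statement}

\textit{Proof.} Let $k(\omega,\omega')=v(\omega)^*v(\omega')$ be the
reproducing kernel. Then $\kappa=|k|^2\le1$ is a symmetric Markov kernel with
respect to $\mu$. Writing $\kappa_j$ for its iterates, put
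\[
w=\frac1T+\sum_{j\ge1}2^{-j}\kappa_j(\cdot,\omega_0).
\]
Then $1/T\le w\le2$, $\int w\,d\mu=2$, and
\begin{equation}\label{w}
\kappa(\omega,\omega_0)\le2w(\omega),\qquad
\int\kappa(\omega,\omega')w(\omega')\,d\mu(\omega')\le2w(\omega).
\end{equation}

Let $M_U$ be the operator with kernel $k$ on $L^2(U,\mu)$, and let
$G_U=(1-M_U)^{-1}$. The norm of $M_U$ is that of $\int_Uvv^*d\mu$. Thus
(\ref{TN}) gives
\begin{equation}\label{G}
\|G_U\|\le e^{a\max(K,1)}\qquad(\mu(U)\le K\le K_0).
\end{equation}
Let $D$ be multiplication by $w^{-1/2}$. By (\ref{w}), the Hilbert--Schmidt
norm of $DM_UD^{-1}$ is at most $\sqrt{2\mu(U)}$. We estimate
\[
\gamma(K)=\sup_{\mu(U)\le K}\|DG_UD^{-1}\|
\]
by a resolvent argument of the kind used in multiscale analysis \cite{FS}. For
$K\le1/8$ the Neumann series gives $\gamma(K)\le2$.

For $K>1/8$, cut $U$ at a median of $w$ into two parts $U_-,U_+$ of equal
measure. After multiplying $D$ by a constant, which does not affect
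$DG_UD^{-1}$, we have $D\le1$ on $U_-$ and $D\ge1$ on $U_+$. Let
$G_0=G_{U_-}\oplus G_{U_+}$, and let $V$ be the off-diagonal part of $M_U$, with
blocks $M_{+-}$ and $M_{-+}$. The operators
\[
DM_{+-}=(DM_{+-}D^{-1})D,\qquad M_{+-}D^{-1}=D^{-1}(DM_{+-}D^{-1})
\]
have norm at most $\sqrt{2K}$, while $DM_{-+}$ and $M_{-+}D^{-1}$ have norm at
most $1$. Hence $\|DV\|$ and $\|VD^{-1}\|$ are at most $\sqrt{1+2K}$.
Conjugating the identity
\[
G_U=G_0+G_0(V+VG_UV)G_0
\]
by $D$, and using (\ref{G}) for the inner factor $G_U$, we get
\[
\gamma(K)\le\gamma(K/2)+\gamma(K/2)^2\Big(\sqrt{2K}+(1+2K)e^{a\max(K,1)}\Big)
\le e^{CK}\gamma(K/2)^2 .
\]
So $K^{-1}\log\gamma(K)$ increases by at most $C$ when $K$ doubles, and
$\gamma(K)\le e^{CK\log2K}$ for $K\ge1$.

Now let $\Sigma=\int_{\Gamma\setminus U}|F|\sqrt w\,d\mu$ and
$F_1=\int_{\Gamma\setminus U}k(\cdot,\omega')F(\omega')\,d\mu(\omega')$. By
(\ref{w}) and Minkowski's inequality, both $|F_1(\omega_0)|$ and
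$\|\sqrt wF_1\|_{L^2(\mu)}$ are at most $\sqrt2\,\Sigma$. On $U$ we have
$F=G_UF_1$, and $D^{-1}G_UD$ is the adjoint of $DG_UD^{-1}$. Therefore
$\|\sqrt wF\|_{L^2(U)}\le\sqrt2\,\gamma(K)\Sigma$, and
\[
|F(\omega_0)|\le|F_1(\omega_0)|+\int_U\sqrt{2w}\,|F|\,d\mu
\le\big(\sqrt2+2\sqrt K\gamma(K)\big)\Sigma .
\]
This proves the lemma.

\section{Proof of Theorem 1}

The next lemma says that a slightly enriched sample is very likely to become
typical after a few points are added. It is a Poisson form of a one-sided
concentration inequality of Talagrand \cite{Tal}.

\begin{statement}{Lemma 2}
Let $\GG$ be an open set of finite families of points, stable under addition
of points, which has probability at least $1/2$ at intensity $L$. Let
$\delta(\Omega)$ be the least size of a family $J$ such that
$\Omega\cup J\in\GG$. Then at any intensity $L'>L$,
\[
P(\delta\ge j)\le2(L/L')^j .
\]
\end{statement}

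\textit{Proof.} Let $\Pi_L$ denote a sample of intensity $L$. Put
$g=(L/L')^\delta$ and $g_s(\Omega)=Eg(\Omega\cup\Pi_{(1-s)L})$ for
$0\le s\le1$. These functions are bounded above and below, and the ratio
$\rho(\omega)=g_s(\Omega\cup\{\omega\})/g_s(\Omega)$ lies in $[1,L'/L]$.
Differentiating the two Poisson laws gives, with $\Omega=\Pi_{sL'}$,
\[
\frac{d}{ds}E\frac1{g_s(\Omega)}
=E\,\frac1{g_s(\Omega)}\int(\rho-1)\Big(L-\frac{L'}\rho\Big)d\mu\le0 .
\]
Hence $E(1/g(\Pi_{L'}))\le1/Eg(\Pi_L)\le2$, and Markov's inequality finishes
the proof.

\medskip

We come to the main step, which passes from one scale to the next.

\begin{statement}{Lemma 3}
There are constants $c,C,u_0$ with the following property. Let $u\ge u_0$,
$u\le h\le e^{u/10}$ and $K=\min(K_0,cu/\log u)$. If
$\NN_L(e^{-2u})\le e^{-u}$, then
\[
\NN_{L'}(e^{-4u})\le e^{-h}\qquad\text{for}\quad
\sqrt{L'}=\sqrt L+C\sqrt{h/K}.
\]
\end{statement}

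\textit{Proof.} Put $\lambda=e^{-3u}$ and $\beta=e^{-u/5}$. Fix $\omega_0$, and
let $w$ be the weight of Lemma~1. We enlarge the sample three times.

\smallskip
\textit{First enlargement.} At intensity $L$ the hypothesis gives
$Eb(\omega)\le2e^{-u}$. So the event
\[
\GG=\Big\{\int b\,w\,d\mu<8e^{-u}\Big\}
\]
has probability at least $1/2$. Put $L_1=\sqrt{Lh/K}$ and $j=2h(1+L/L_1)$. By
Lemma~2, except with probability $2e^{-2h}$, a sample $\Omega$ of intensity
$L+L_1$ admits a family $J$ with $|J|\le j$ and $\Omega\cup J\in\GG$. Fix such
an $\Omega$ and such a $J$.

\smallskip
\textit{Second enlargement.} We show that new points make up for the absence
of $J$, except on a set of measure $K$. Add independent uniform points
$\omega_1,\ldots,\omega_m$, where $m=\lceil4T(4j+2h+1)/K\rceil$. Let
$A_i,B_i,b_i$ belong to $\Omega\cup\{\omega_1,\ldots,\omega_i\}$, and let
$A_i',b_i'$ belong to the same family with $J$ added. Define
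\[
F_i(\omega)=v(\omega)^*B_iv(\omega_0),\qquad
U_i=\{\lambda+b_i>e^{u/2}(\lambda+b_i')\},
\]
\[
\Psi_i=\log\det(\lambda+A_i')-\log\det(\lambda+A_i).
\]
We have $\Psi_i\ge0$ and $\Psi_0\le j\log(1+1/\lambda)\le4uj$. The formulas for
a perturbation of rank one give
\[
\Psi_i-\Psi_{i+1}
=\log\frac{\lambda+b_i(\omega_{i+1})}{\lambda+b_i'(\omega_{i+1})}\ge0,
\qquad
b_i(\omega_0)-b_{i+1}(\omega_0)
=\frac{|F_i(\omega_{i+1})|^2}{\lambda+b_i(\omega_{i+1})}.
\]
By the first formula, $\omega_{i+1}\in U_i$ for at most $8j$ indices. Together
with the second, this shows that the functions
\[
y_i=\frac12\Big(1_{U_i}+\frac{|F_i|^2}{\lambda+b_i}\Big)
\]
take values in $[0,1]$ and satisfy $\sum_{i<m}y_i(\omega_{i+1})\le4j+1$. Since
$e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives
\[
E\exp\sum_{i<m}\Big(\frac1{2T}\int y_i\,d\mu-y_i(\omega_{i+1})\Big)\le1 .
\]
Except with probability $e^{-2h}$, we thus have
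$\sum_{i<m}\int y_i\,d\mu\le2T(4j+2h+1)$. Then for some $i$,
\[
\mu(U_i)\le K,\qquad\int\frac{|F_i|^2}{\lambda+b_i}\,d\mu\le K .
\]
Since $\Omega\cup J\in\GG$, we also have
\[
\int_{\Gamma\setminus U_i}(\lambda+b_i)w\,d\mu
\le e^{u/2}\int(\lambda+b_i')w\,d\mu\le10e^{-u/2}.
\]
Lemma~1 and the Cauchy--Schwarz inequality now give
\[
b_m(\omega_0)\le b_i(\omega_0)=F_i(\omega_0)
\le e^{CK\log2K}\sqrt{10K}\,e^{-u/4}\le\beta ,
\]
if $c$ is small and $u_0$ is large.

A sample of intensity $4m/T$ has at least $m$ points, except with probability
$e^{-m}\le e^{-2h}$. The point $\omega_0$ was arbitrary. So at intensity
$L+L_1+4m/T$ the set $\BB=\{b>\beta\}$ satisfies
\begin{equation}\label{bad}
E\mu(\BB)\le4Te^{-2h}.
\end{equation}

\smallskip
\textit{Third enlargement.} Fix a sample of this last intensity, with matrix
$A$. Let $V$ be the span of the eigenvectors of $A$ with eigenvalue at most
$\lambda$. The matrix $\int_\BB vv^*d\mu$ has trace $\mu(\BB)$, so its quadratic
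form is at most $\frac12\|f\|^2$ on a subspace $V_1\subset V$ of codimension at
most $2\mu(\BB)$ in $V$. Let $v_1$ be the projection of $v$ on $V_1$. Since
$B\ge1/2$ on $V$,
\[
\|v_1\|^2\le2\beta\quad\text{outside }\BB,\qquad
\int_{\Gamma\setminus\BB}v_1v_1^*\,d\mu\ge\frac12\quad\text{on }V_1 .
\]
Add an independent sample of intensity $1$, with matrix $\tilde A$. Apply
(\ref{AW}) on $V_1$ to $Y=-1_{\Gamma\setminus\BB}\,v_1v_1^*/(2\beta)$, for which
$e^Y-1\le Y/2$. The right side of (\ref{AW}) is at most $Te^{-1/(8\beta)}$.
Hence $f^*\tilde Af\ge\|f\|^2/8$ on a subspace $V_2\subset V_1$ whose expected
codimension in $V_1$ is at most $Te^{-1/(16\beta)}\le Te^{-2h}$. Next apply
(\ref{AW}) to $Y=vv^*$. It shows that $f^*\tilde Af\le3h\|f\|^2$ on a subspace
$V_3$ of $\C^S$ of expected codimension at most $Te^{-2h}$.

Let $f=f'+f''$ with $f'\in V_2$ and $f''\in V^\perp\cap V_3$, and put
$Q=f^*(A+\tilde A)f$. Then
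\[
\lambda\|f''\|^2\le Q,\qquad \|f'\|/\sqrt8\le\sqrt Q+\sqrt{3h}\,\|f''\| .
\]
So $Q\ge c\lambda h^{-1}\|f\|^2>e^{-4u}\|f\|^2$ for $f\ne0$. By (\ref{bad}),
these $f$ form a subspace of expected codimension at most
$10Te^{-2h}\le Te^{-h}$. The minimax principle gives the required bound on the
number of eigenvalues.

The total intensity is
$L+L_1+4m/T+1\le L+C\sqrt{Lh/K}+Ch/K$, and the lemma is proved.

\medskip
\textit{Proof of the Proposition.} For $u$ bounded in terms of $q$, the result
follows from (\ref{chernoff}). Otherwise apply Lemma~3 with $u_i=2^{-i}u$ in
place of $u$ and with $h=4qu_i$. We start from a value $u_i$ that is large but
bounded in terms of $q$, where (\ref{chernoff}) supplies the hypothesis, and we
end with $i=2$. Each conclusion implies the next hypothesis. The final
intensity satisfies
\[
\sqrt L\le C_q\Big(1+\sum_i\big(\sqrt{\log u_i}+\sqrt{u_i/K_0}\big)\Big)
\le C_q'\big(\log^{3/2}u+\sqrt{u/K_0}\big).
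\]
Finally, a sample of intensity $n/(2T)$ has at most $n$ points with probability
at least $1/2$. So the expected count for $n$ independent points is at most
$2T\NN_{n/(2T)}(e^{-u})$, and we absorb the factor $2$ by increasing $q$.

\medskip
\textit{Proof of Theorem 1.} Put $L=n/T$, so that $A=LH$. For
$\lambda\ge e^{-L/(3q)}$, (\ref{tail}) follows from (\ref{chernoff}). For
smaller $\lambda$ we have $L\lambda\le\sqrt\lambda$ if $C_q$ is large, and we
apply the Proposition with $e^{-u}=\sqrt\lambda$ and $2q$ in place of $q$. The
choice $\lambda=T^{-2/q}$ gives the bound on $\lambda_{\min}$.

The expected contribution to $T^{-1}\tr H^{-1}$ of the eigenvalues in
$(1/T,1/4]$ is at most $C\sum_{i\ge2}2^i\min(4^{-i},e^{-L/3})=o(1)$, and their
expected number is $o(T)$. The eigenvalues $x>1/4$ satisfy
$|1/x-1|\le4|x-1|$, and $T^{-1}E\tr(H-1)^2\le1/L$. This proves the statement
on the trace.

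\medskip

We record a consequence for later use. Let $u\ge2$ and $\lambda=e^{-2u}$. For a
batch of $LT$ independent points, with $L$ a suitable multiple of
$\log^3u+u/K_0$, we have
\begin{equation}\label{batch}
E\|Bv(\omega)\|^2\le Eb(\omega)\le2e^{-u},\qquad L\le Cu .
\end{equation}
Also, for any family of points and any numbers $z_j$, the singular value
decomposition gives
\begin{equation}\label{ridge}
\Big\|(\lambda+A)^{-1}\sum_jz_jv(\omega_j)\Big\|^2
\le\frac1{4\lambda}\sum_j|z_j|^2 .
\end{equation}

\section{Approximation from independent points}

From $CT\log T$ independent values of a function, least squares produces a
nearly best approximation with spectrum in $S$ \cite{CDL}. The logarithm was
removed in \cite{DC} by selecting the points in a dependent way. Krieg
\cite{Kr} obtained optimal rates on smoothness classes by iterating Monte Carlo
corrections. We combine such corrections with the Proposition.

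\begin{statement}{Theorem 2}
Let $S\subset\Z^d$ have $T$ elements, and take $n\ge CT(\log\log T)^4$
independent uniform points of $\T^d$. There is a linear map, depending on the
points, from the values $\varphi(\omega_j)$ to a trigonometric polynomial
$\tilde\varphi$ with spectrum in $S$, with the following property. For each
$\varphi\in L^2(\T^d)$, with probability $1-o(1)$,
\[
\|\varphi-\tilde\varphi\|_2\le(1+o(1))
\min_{\operatorname{spec}\Phi\subset S}\|\varphi-\Phi\|_2 .
\]
Both terms $o(1)$ tend to $0$ as $T\to\infty$, uniformly in $d$, $S$ and
$\varphi$.
\end{statement}

\textit{Proof.} Replace $S$ by $-S$ to agree with our notation. Write
$\varphi=v^*f_\star+g$, with $g$ orthogonal to the polynomials. We normalize
$\int|g|^2d\mu=1$; if $g=0$, the first step below is exact and the others
change nothing.

By the Proposition, a first batch of $CT(\log\log T)^3$ points satisfies
$A\ge T^{-2}$ with probability at least $1-1/T$. On that event start from
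$f=A^{-1}\sum\varphi(\omega_j)v(\omega_j)$, and otherwise from $f=0$. Let
$\mathcal E$ denote the expectation of $\|f-f_\star\|^2$ restricted to the
event. Initially $\mathcal E\le T^2E\sum|g(\omega_j)|^2\le T^3$.

We use two corrections, each with new points:
\[
f\mapsto f+\frac Tm\sum_{j=1}^m(\varphi-v^*f)(\omega_j)\,v(\omega_j),
\]
\[
f\mapsto f+(\lambda+A)^{-1}\sum_j(\varphi-v^*f)(\omega_j)\,v(\omega_j).
\]
After the first one, the error is conditionally centered, with covariance at
most $(T/m)\int|\varphi-v^*f|^2vv^*d\mu$. The second one multiplies the error
by $B$ and adds $(\lambda+A)^{-1}\sum g(\omega_j)v(\omega_j)$.

Suppose $\mathcal E\le e^{5u}$. Apply the first correction with $m=T$, then the
second with the batch of (\ref{batch}). By (\ref{batch}) and (\ref{ridge}), the
new value of $\mathcal E$ is at most
\[
4e^{-u}(e^{5u}+1)+Cue^{2u}\le e^{4.5u},
\]
as long as $u$ exceeds an absolute constant. After $O(\log\log T)$ repetitions,
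each using $O(T(\log\log T)^3)$ points, we have $\mathcal E\le C$. A last
correction of the first kind, with $m=\lceil T\log\log T\rceil$, makes
$\mathcal E=o(1)$. Since $\int|\varphi-v^*f|^2d\mu=1+\|f-f_\star\|^2$, the
theorem follows.

\section{The logarithm in the theorem of Cand\`es, Romberg and Tao}

A signal is now a complex function $x$ on $\{0,\ldots,N-1\}$, and
$\hat x(\omega)=\sum_tx(t)e(-t\omega)$ for $\omega\in\T$. Given a set $\Omega$
of frequencies, we consider, as in \cite{K1}, the property

\medskip
\noindent$(\alpha)$:\quad\textit{$x$ is the only signal of least $\ell^1$ norm
whose transform agrees with $\hat x$ on $\Omega$.}

\begin{statement}{Theorem C \textup{(\cite{CRT}, in the form quoted in
\cite{K1})}}
Let $x$ be carried by $T$ points, and let $\Omega$ be a uniformly chosen set
of $[22(1+\delta)T\log N]$ multiples of $1/N$. Then $(\alpha)$ holds with
probability $1-O(N^{-\delta})$.
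\end{statement}

Other proofs and variants are in \cite{K2,CP}. Rauhut \cite{R} obtained the
same order $T\log N$ for frequencies uniform on $\T$. For Gaussian
measurements the order is $T\log(N/T)$ \cite{DT}, which is much smaller when
$T$ is close to $N$. Recent Fourier results without the factor $\log N$
\cite{CZ,PC} take the support at random. In the next theorem both the support
and the signs are arbitrary.

\begin{statement}{Theorem 3}
There is an absolute constant $C$ with the following property. Let $x$ be any
signal carried by at most $T\le N$ points, and let $\Omega$ consist of
\[
n\ge CT\Big(\log\frac NT+(\log\log N)^4\Big)
\]
independent uniform points of $\T$. Then $(\alpha)$ holds with probability
$1-o(1)$ as $N\to\infty$, uniformly in $T$ and $x$.
\end{statement}

Thus the Gaussian order is attained for all $T\le N\exp(-(\log\log N)^4)$.
Also, $N/2$ random frequencies recover any given signal carried by
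$cN/(\log\log N)^4$ points, in place of $cN/\log N$.

The Proposition lets us interpolate on the support. To control the interpolant
elsewhere we need a fourth moment, which we obtain by averaging over
subsamples. The following lemma is a form of the hypercontractive inequality
for global functions of Keevash, Lifshitz, Long and Minzer \cite{KLLM}.

\begin{statement}{Lemma 4}
Let $X_1,\ldots,X_n$ be independent random points, each retained independently
with probability $\theta=1/5$. Let $\Omega_I$ be the family of retained points
with index in $I$. Suppose that a function $Z$ of finite families satisfies
\[
E|Z(\Omega_I\cup W)|^2\le2^{|W|}\Lambda
\]
for every $I$ and every fixed finite family $W$. Then
$\bar Z=E\big(Z(\Omega_{\{1,\ldots,n\}})\mid X_1,\ldots,X_n\big)$ satisfies
$E|\bar Z|^4\le\Lambda^2$.
\end{statement}

\textit{Proof.} Let $E_i$ denote integration in $X_i$, and put
$\bar Z_I=\prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\,\bar Z$. We have
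\begin{equation}\label{smooth}
\sum_I\theta^{-|I|}E|\bar Z_I|^2\le E|Z|^2 .
\end{equation}
For one variable, write $Z=z_0+\xi z_1(X)$, where $\xi$ is the indicator of
retention. Then
$\operatorname{Var}\bar Z=\theta^2\operatorname{Var}z_1
\le\theta\operatorname{Var}Z$, which is (\ref{smooth}). The general case
follows because a tensor product of contractions is a contraction.

If $y$ is a vector of a Hilbert space and $g$ is a centered random vector,
expansion gives
\[
E\|y+g\|^4\le\big(\|y\|^2+4E\|g\|^2\big)^2+3E\|g\|^4 .
\]
The first term on the right is again the fourth power of a Hilbert norm. So we
may apply this inequality to each variable in turn, and we obtain
\[
E|\bar Z|^4\le\sum_I3^{|I|}EQ_I^2,\qquad
Q_I=\sum_{I'\supset I}4^{|I'\setminus I|}
E\big(|\bar Z_{I'}|^2\mid X_i,\ i\in I\big).
\]
Fix the $X_i$, $i\in I$. The operator $\prod_{i\in I}(1-E_i)$ annihilates the
terms of $\bar Z$ in which one of these points is not retained. So
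$\prod_{i\in I}(1-E_i)\bar Z$ is the average, over the retention of the other
points, of
\[
\theta^{|I|}\prod_{i\in I}(1-E_i)\,Z\big(\Omega_{I^c}\cup\{X_i:i\in I\}\big).
\]
This function has mean square at most $(8\theta^2)^{|I|}\Lambda$. By
(\ref{smooth}) in the remaining variables, $Q_I\le(8/25)^{|I|}\Lambda$. Hence
\[
E|\bar Z|^4\le\Lambda\sum_IEQ_I
=\Lambda\sum_{I'}5^{|I'|}E|\bar Z_{I'}|^2\le\Lambda^2 .
\]

\medskip
\textit{Proof of Theorem 3.} We may assume $T\ge3$. Let $S$ be a set of $T$
points containing the support of $x$. We prove more generally that, for
$\Gamma=\T$ or its subgroup of order $N$, hypothesis (\ref{TN}) gives the
conclusion as soon as
\begin{equation}\label{general}
n\ge CT\Big(\log\frac NT+(\log\log N)^4+\frac{\log N}{K_0}\Big).
\end{equation}
For $K_0=T/3$ the last term is absorbed by the others.

Put $e_\omega(t)=e(t\omega)$, and let $\PP$ be the span of the $e_\omega$,
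$\omega\in\Omega$. Let $\sigma=x/|x|$ on the support of $x$, and $\sigma=0$
elsewhere. As in \cite{CRT}, it suffices to show that restriction maps $\PP$
onto $\C^S$, and to find $g\in\PP$ with
\begin{equation}\label{cert}
g=\sigma\ \text{ on }S,\qquad|g|<1\ \text{ outside }S .
\end{equation}
Indeed, if $\hat y=0$ on $\Omega$, then $y$ is orthogonal to $\PP$, and
$\|x+y\|_1\ge\|x\|_1+\sum_{t\notin S}(1-|g(t)|)|y(t)|$. If $x+y$ is a minimizer,
then $y$ is carried by $S$, and so $y=0$.

We build $g$ by successive corrections with independent batches, following
Gross \cite{Gr}. The large errors outside $S$ are passed on to the next
correction, as in \cite{CZ}. We use
\[
r=\int\hat r(\omega)e_\omega\,d\omega,\qquad
\int|\hat r|^2d\omega=\|r\|_2^2,\qquad|\hat r|\le\|r\|_1 .
\]
Call a decomposition $\sigma=g+r+\varepsilon$ \emph{of level} $\ell$ if
$g\in\PP$, $\varepsilon$ vanishes on $S$, $r$ is carried by at most $2T$
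points, and $\|r\|_2^2\le Te^{-\ell}$.

\smallskip
\textit{The first corrections.} Let $p$ be the least even integer above
$10\log(N/T)+\log\log N$, and let $C_1\ge32$ be a large constant. Put
$r_0=\sigma$. For $0\le i<p$, take $m_i=\lceil C_1T(1+p2^{-i})\rceil$ new
frequencies and set
\[
\Delta_i=\frac1{m_i}\sum_j\hat r_i(\omega_j)e_{\omega_j}-r_i,\qquad
r_{i+1}=-\Delta_i1_S .
\]
This uses $O(Tp)$ frequencies. With $\Delta=\sum\Delta_i$, we have
$\sigma=g+r_p-\Delta1_{S^c}$ for some $g\in\PP$.

Since $E\|r_{i+1}\|_2^2\le(T/m_i)E\|r_i\|_2^2$, we have
$E\|r_i\|_2^2\le Tp^{-1}C_1^{-i}$ for $i\ge1$. So the event $\mathcal A$ that
$\|r_i\|_2\le4^{-i}\sqrt T$ for all $i$ has probability at least $1-1/p$. Given
an $r_i$ that obeys this bound, Bernstein's inequality yields
\[
\big(E|\Delta_i(t)|^p\big)^{1/p}
\le C4^{-i}\Big(\sqrt{\frac{pT}{m_i}}+\frac{pT}{m_i}\Big)\le\frac{2^{-i}}{16}.
\]
Hence $E1_{\mathcal A}|\Delta(t)|^p\le8^{-p}$, and
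\[
E\,1_{\mathcal A}\sum_t|\Delta(t)|^21_{|\Delta(t)|>1/2}
\le N4^{-p}\le Te^{-5p/4}.
\]
Let $\varepsilon$ be the part of $-\Delta1_{S^c}$ where $|\Delta|\le1/2$, and
add the other part to $r_p$. With probability $1-o(1)$, this is a decomposition
of level $p$ with $\|\varepsilon\|_\infty\le1/2$.

\smallskip
\textit{Raising the level.} Given a decomposition of level $\ell\ge p$, put
$u=\ell/100$ and $\lambda=e^{-2u}$. For a family $\Omega'=(\omega_j)$ with
matrix $A$, define
\[
\phi_\omega^{\Omega'}
=e_\omega-\sum_j\big(v(\omega_j)^*(\lambda+A)^{-1}v(\omega)\big)e_{\omega_j}.
\]
Its restriction to $S$ is $\sqrt T\,Bv(\omega)$. Take a new batch of $LT$
frequencies, with $L$ a large multiple of $\log^3u+u/K_0$. Let $\phi_\omega$ be
the average of $\phi_\omega^{\Omega'}$ over the subsamples $\Omega'$ of
Lemma~4. Then $e_\omega-\phi_\omega\in\PP$ for every $\omega$. The subsample
keeps a tenth of the batch except with probability $e^{-cLT}\le e^{-u}$, so
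(\ref{batch}) gives
\begin{equation}\label{two}
E\|\phi_\omega\|_{\ell^2(S)}^2\le3Te^{-u}.
\end{equation}

We claim that also, for all $\omega$ and $t$,
\begin{equation}\label{four}
E|\phi_\omega(t)|^4\le e^{13u}.
\end{equation}
By (\ref{ridge}),
$\int|e_\omega(t)-\phi_\omega^{\Omega'}(t)|^2d\mu(\omega)
\le|\Omega'|/(4\lambda)$. By translation invariance it follows that
$E|\phi_\omega^{\Omega_I}(t)|^2\le CL/\lambda$ for each $\omega$ and $I$. If a
fixed family $W$ is added, the resolvent identity gives
\[
\phi_\omega^{\Omega'\cup W}
=\phi_\omega^{\Omega'}-\sum_{\eta\in W}c_\eta\phi_\eta^{\Omega'},\qquad
c_\eta=v(\eta)^*(\lambda+A_{\Omega'\cup W})^{-1}v(\omega),
\]
and $|c_\eta|\le1/\lambda$. So Lemma~4 applies with $\Lambda=CL\lambda^{-3}$.
Since $L\le Cu$ and $u$ is large, this proves (\ref{four}).

Now take $T$ further frequencies $\eta_1,\ldots,\eta_T$ and put
\[
\Delta=\frac1T\sum_j\hat r(\eta_j)\phi_{\eta_j}
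-\int\hat r(\omega)\phi_\omega\,d\omega .
\]
Then $r+\Delta\in\PP$, because the functions $\phi_{\eta_j}$ and
$e_\omega-\phi_\omega$ all belong to $\PP$. Given the batch, $\Delta$ is an
average of independent centered terms, and the batch is independent of $r$. By
(\ref{two}), (\ref{four}) and $\|r\|_1^2\le2T\|r\|_2^2$,
\[
E\|\Delta\|_{\ell^2(S)}^2\le3Te^{-\ell-u},
\]
\[
E|\Delta(t)|^4\le Ce^{13u}
\Big(\frac{\|r\|_2^4}{T^2}+\frac{\|r\|_1^2\|r\|_2^2}{T^3}\Big)
\le Ce^{13u-2\ell}.
\]
Let $r'$ be the restriction of $-\Delta$ to $S\cup\{|\Delta|>e^{-u}\}$. Add the
rest of $-\Delta$ to $\varepsilon$, and add $r+\Delta$ to $g$. As
$N\le Te^{\ell/10}$,
\[
E\|r'\|_2^2\le3Te^{-\ell-u}+CNe^{15u-2\ell}\le4Te^{-\ell-u}.
\]
Except with probability $4e^{-u/2}$, we have $\|r'\|_2^2\le Te^{-\ell-u/2}$,
and then $r'$ is nonzero at fewer than $T$ points outside $S$. The level has
been multiplied by $201/200$, and $\|\varepsilon\|_\infty$ has increased by at
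most $e^{-u}$.

We repeat this until $\ell\ge6\log N$. There are $O(\log\log N)$ repetitions,
and $u$ grows geometrically from $p/100$. So the failure probabilities and the
increments of $\|\varepsilon\|_\infty$ have sum $o(1)$, and the number of
frequencies is within (\ref{general}).

\smallskip
\textit{The last correction.} Now $\|r\|_2\le N^{-5/2}$. By the Proposition
with $u=2\log N$, one more batch, again within (\ref{general}), has
$A\ge N^{-2}$ with probability at least $1-1/N$. Then restriction maps $\PP$
onto $\C^S$. The function
\[
T^{-1/2}\sum_j\big(v(\omega_j)^*A^{-1}r|_S\big)e_{\omega_j}
\]
equals $r$ on $S$. By the Cauchy--Schwarz inequality it is bounded by
$CN\sqrt{\log N}\,\|r\|_2=o(1)$. Adding it to $g$ gives (\ref{cert}), with
$|g|\le1/2+o(1)$ outside $S$. Theorem~3 is proved.

\section{A version for groups of prime order}

We now take the frequencies among the multiples of $1/N$, as in Theorem~C, and
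we suppose $N$ prime, as in \cite{K1}. Every minor of the Fourier matrix is then
nonzero \cite{Tao}, but, as noted in \cite{CRT}, this gives no usable lower
bound. We can transfer Theorem~B to this setting in a limited range.

\begin{statement}{Theorem 4}
Let $N$ be a large prime and $4\le N/T\le\exp\big(\log N/(\log\log N)^2\big)$.
Choose
\[
n\ge CT\sqrt{\log N\,\log(N/T)}
\]
frequencies independently and uniformly among the multiples of $1/N$. Then
$(\alpha)$ holds with probability $1-o(1)$ for each signal carried by at most
$T$ points. With $C=C_q$, the conclusions of Theorem~1 hold for each set
$S\subset\Z/N\Z$ of $T$ points.
\end{statement}

Put $\ell=\log(N/T)$. We use the norms of the uniform probability on $\Z/N\Z$.

\begin{statement}{Lemma 5}
Under these assumptions, let $1\le K\le c\sqrt{(\log N)/\ell}$. Let
$f(t)=\sum_{\nu\in U}c_\nu e(\nu t/N)$, where $U\subset\Z/N\Z$ and
$|U|\le KN/T$. Then
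\[
\|f1_{S^c}\|_2\ge\tfrac1{10}e^{-A_0K}\|f\|_2 .
\]
\end{statement}

\textit{Proof.} Normalize $\|f\|_2=1$, and put $\varepsilon=\|f1_{S^c}\|_2$,
$\delta=e^{-A_0K}/40$ and $m=\lceil C_2\ell K\rceil$, with $C_2$ large. Recall
that a set is dissociated if it satisfies no nontrivial relation with
coefficients $0,\pm1$. Following Bourgain \cite{Bo}, remove dissociated sets of
$m$ elements from $U$ as long as possible. Let $U_1$ be their union and $U_0$
the remainder. Every element of $U_0$ is a combination, with coefficients
$0,\pm1$, of fewer than $m$ fixed elements.

The assumptions on $K$ and $\ell$ give $\lceil m/\delta\rceil^m<N$ if $c$ is
small. By the pigeonhole principle there is an $h\ne0$ in $\Z/N\Z$ such that
$h\nu/N$ is within $\delta$ of an integer for all $\nu\in U_0$. Write
\[
f(\cdot+h)-f=g_0+g_1,
\]
where $g_i$ has its spectrum in $U_i$. Then $\|g_0\|_2\le2\pi\delta$.

Rudin's inequality \cite[Chapter 4]{TV} states that
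$\|g\|_p\le C\sqrt p\,\|g\|_2$ for $p\ge2$ when the spectrum of $g$ is
dissociated. Hence $\|g_1\|_p^2\le Cp(|U|/m)\|g_1\|_2^2$. Let
$S'=S\cup(S-h)$. H\"older's inequality with $p=2\ell$ gives
\[
\|g_11_{S'}\|_2^2\le\frac{C\ell K}m\|g_1\|_2^2\le\frac14\|g_1\|_2^2 .
\]
Outside $S'$, the norm of $g_1$ is at most $2\varepsilon+2\pi\delta$. Therefore
\begin{equation}\label{period}
\|f(\cdot+h)-f\|_2\le4\varepsilon+6\pi\delta .
\end{equation}

Since $N$ is prime, $j\mapsto jh$ is a bijection. So $f(jh)=\Phi(j/N)$ for a
trigonometric polynomial $\Phi$ on $\T$ of norm $1$, with at most $|U|$ terms
and frequencies in $(-N/2,N/2)$. For such a frequency $\nu$ and
$0\le y\le1/N$, we have $|e(\nu y)-1|\le|e(\nu/N)-1|$. By Parseval's formula,
the norm of $j\mapsto\Phi(j/N+y)-\Phi(j/N)$ thus obeys the bound
(\ref{period}).

Let $Y$ be the union of the arcs $[j/N,(j+1)/N)$ with $jh\notin S$. Then
$|Y|=1-T/N$ and $\|\Phi\|_{L^2(Y)}\le5\varepsilon+6\pi\delta$. Theorem~B gives
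$1\le e^{A_0K}(5\varepsilon+6\pi\delta)$, which proves the lemma.

\medskip
\textit{Proof of Theorem 4.} Lemma~5 bounds the norm of the submatrix of the
unitary Fourier matrix indexed by $S$ and $U$. Passing to the adjoint, we get
(\ref{TN}) for sets of frequencies. For a measurable subset of the space
enlarged by $[0,1]$, apply this to the frequencies whose fibre is more than
half covered; this doubles $K$ and loses a factor $2$. So (\ref{TN}) holds with
an absolute $a$ and $K_0=c\sqrt{(\log N)/\ell}$. The first assertion now follows
from (\ref{general}). The second follows from the Proposition, exactly as
Theorem~1 did.

\medskip

For example, when $N$ is prime, a random half of the frequencies recovers any
given signal carried by
\[
cN\big/\sqrt{\log N\,\log\log N}
\]
points. This is false for $N=2^m$. Let $S$ be a subgroup whose index lies
between $m/4$ and $m/2$, and let $x$ be its indicator with the sign changed at
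$0$. With probability $1-o(1)$, a random half of the frequencies misses a whole
coset $\omega+S^\perp$. The transform of $e_\omega1_S$ then vanishes on
$\Omega$, and this signal is not orthogonal to $x$. Adding a suitable small
multiple of it lowers the $\ell^1$ norm of $x$, although $x$ is carried by only
$O(N/\log N)$ points.

Two things are left open. We do not know whether the iterated logarithms in
Theorems~1, 2 and~3 are needed; in our proof each scale consumes new points.
Nor do we know whether Lemma~5 holds for $K$ up to a small multiple of
$\log N$. If it does, (\ref{general}) shows that groups of prime order obey the
bound of Theorem~3.

\end{document}
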